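\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\eqdef}{\stackrel{\mathrm{def}}{=}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\esssup}{ess\,sup}
\begin{document}
\title[Chebyshev inequality for the PDF of a sum]{Chebyshev inequality for the PDF of a sum: bounds on the tail supremum for independent summands with bounded PDFs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We consider a sum of $n\geq3$ independent random vectors in $\mathbb{R}^d$ with finite second moments and densities bounded by $M$. Let $R_n$ be Rogozin's sharp bound on the density of such a sum. We show that at Mahalanobis distance $\epsilon$ from the mean the density is at most $R_{n-1}/\epsilon^2$, and that this constant is optimal. The inequality is proved for every $\epsilon>0$ outside a finite set of pairs $(n,d)$, and for those pairs when $\epsilon$ exceeds an absolute constant. It is false for $n=2$. We also prove that, for fixed $d$ and $\epsilon$, the largest possible density at distance at least $\epsilon$ is asymptotic to $R_n\max(e^{-\epsilon^2/2},1/(1+\epsilon^2))$ as $n\to\infty$. For large $n$, both results extend to discrete summands with a fixed bound $M<1$ on their atoms.
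\end{abstract}
\maketitle

\section{Introduction}
Let $S$ be a random vector in $\mathbb{R}^d$ with mean $\mu$, covariance matrix $\Sigma$ and probability density function (PDF) $f$. We put
\[
\epsilon(x)^2\eqdef(x-\mu)^T\Sigma^{-1}(x-\mu),\qquad D_\epsilon\eqdef\{x\mid\epsilon(x)\geq\epsilon\},\qquad \|f\|_{\infty,D_\epsilon}\eqdef\esssup_{x\in D_\epsilon}f(x).
\]
Chebyshev's inequality, in the multivariate form of Chen \cite{chen}, states that $\Pr(D_\epsilon)\leq d/\epsilon^2$. Nishiyama \cite{nishiyama} obtained further bounds from the tail supremum $m_\epsilon=(\det\Sigma)^{1/2}\|f\|_{\infty,D_\epsilon}$, for example
\[
\Pr(D_\epsilon)\leq(2\pi e)^{\frac{d}{d+2}}m_\epsilon^{\frac{2}{d+2}}.
\]

There the tail supremum is an input. We ask whether it satisfies a Chebyshev's inequality of its own. For a single random vector it does not, because a narrow spike can be placed far away with little effect on the moments. We therefore take $S=X_1+\dots+X_n$, where the $X_i$ are independent, have finite second moments and have PDFs bounded by $M$.

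The sharp bound on the global supremum is known. By Rogozin's theorem \cite{rogozin} and its multivariate extension \cite{JL,MMX}, we have $f\leq R_n$, where $R_n$ is attained by uniform distributions on balls. Related and discrete bounds are given in \cite{BC,JK,kurauskas}. These bounds do not depend on the point $x$.

There are also estimates which depend on $x$. Bobkov \cite{bobkov} bounds convolved PDFs by means of Laplace transforms, and Bobkov and G\"otze \cite{BG} compare them with the normal PDF using third moments. Local large deviation bounds \cite{CD,berger,MT} give polynomial decay for identically distributed summands in a stable domain of attraction, with constants depending on the distribution. A non-uniform Littlewood--Offord inequality for random signs is proved in \cite{DJ}. We know of no earlier sharp bound which uses only $n,d,M$ and $\epsilon(x)$.

Our main result (Theorem \ref{thm:main}) is the inequality
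\begin{equation}\label{eq:main}
\|f\|_{\infty,D_\epsilon}\leq\frac{R_{n-1}}{\epsilon^2}\qquad(n\geq3).
\end{equation}
We prove it whenever $n=3$, or at least one of $n,d,\epsilon$ exceeds an absolute constant. The constant $R_{n-1}$ cannot be reduced, and no factor $d$ appears. In the remaining cases we obtain \eqref{eq:main} with $R_{\lfloor(n-1)/2\rfloor}$ in place of $R_{n-1}$ (Theorem \ref{thm:four}).

We also find the worst case at each fixed distance (Theorem \ref{thm:profile}). For fixed $d$ and $n\to\infty$, the largest value of $\|f\|_{\infty,D_\epsilon}/R_n$ tends to
\[
G(\epsilon)\eqdef\max\Bigl(e^{-\epsilon^2/2},\frac{1}{1+\epsilon^2}\Bigr).
\]
Thus the worst case follows the normal curve up to $\epsilon\approx1.585$, and the one-sided Chebyshev (Cantelli) bound from there on.

The proofs project the distribution of the summands on $\{S=x\}$ onto one direction, and use Rogozin's theorem to transfer Chernoff bounds to the resulting measure. The separation of large summands from small ones goes back to Fuk and Nagaev \cite{FN}, and is combined with local estimates in \cite{CD,berger}.

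\section{Main Results}
\noindent\textbf{Notation.}
\begin{itemize}
\item $X_1,\dots,X_n$: independent random vectors in $\mathbb{R}^d$ with finite second moments and PDFs $f_i\leq M$. For $n\geq2$, the PDF $f$ of their sum is taken continuous.
\item $B_n(\epsilon)$: the supremum of $\|f\|_{\infty,D_\epsilon}$ over all such summands. Only $n,d,M$ are fixed, and not the covariance matrices.
\item $U,U_1,U_2,\dots$: independent and uniform on the centered ball of volume $1/M$.
\item $u_n$: the PDF of $U_1+\dots+U_n$, which is radial and log-concave.
\item $R_n\eqdef u_n(0)$. We have $M=R_1=R_2\geq R_3\geq\cdots$. For $d=1$, $R_n\sim M\sqrt{6/(\pi n)}$.
\item $a_+\eqdef\max(a,0)$, $a_-\eqdef\max(-a,0)$, $\gamma_n\eqdef(\ln n)^2/n$ and $\beta_n\eqdef n^{-1/2}$.
\end{itemize}

\subsection{1-dimensional inequalities}
We start with lemmas on real random variables. The first one explains the function $G$.

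\begin{lemma}[normal and Cantelli bounds]\label{lem:G}
Let $W$ have finite variance, and let $\epsilon=|E[W]|/\sqrt{1+\Var W}$. Then $E[e^{-W^2/2}]\leq G(\epsilon)$.
\end{lemma}
\noindent\textbf{Proof.}
Put $Z=e^{-W^2/2}$ and $p=E[Z]$. We may assume $p<1$. Since $pE[W]=E[ZW]-\Cov(Z,W)$, the Cauchy--Schwarz inequality gives
\[
p^2\epsilon^2\leq E[ZW]^2+\Var Z.
\]
The function
\[
\psi(z)\eqdef\frac{2z\ln(1/z)}{1-z}=2\int_0^1\frac{z}{s+(1-s)z}\,\mathrm{d}s
\]
is concave on $(0,1]$, and $Z^2W^2=Z(1-Z)\psi(Z)$. The Cauchy--Schwarz and Jensen inequalities give $E[ZW]^2\leq\psi(p)E[Z(1-Z)]$. As $E[Z(1-Z)]+\Var Z=p(1-p)$, we get
\[
\epsilon^2\leq\max(\psi(p),1)\frac{1-p}{p}=\max\Bigl(2\ln\frac1p,\ \frac1p-1\Bigr).
\]
This is equivalent to $p\leq G(\epsilon)$. \qed

\medskip
Let $\xi_1,\dots,\xi_n$ be independent real random variables with finite variances. Let $\nu$ be a measure on the hyperplane $H_t=\{a\in\mathbb{R}^n\mid\sum_ia_i=t\}$, with total mass $|\nu|$. For $0\leq\gamma<1$, we call $\nu$ \emph{$\gamma$-dominated} by $(\xi_i)$ if
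\[
\nu(A_1\times\dots\times A_n)\leq\prod_i\Pr(\xi_i\in A_i)^{1-\gamma}
\]
for all Borel sets $A_i$. In that case $|\nu|\leq1$. We say that $\nu$ has \emph{deviation at least $\epsilon$} if $t-\sum_iE[\xi_i]\geq\epsilon s$ for some $s>0$ with $s^2\geq\sum_i\Var\xi_i$. For $n\geq3$, every $1/n$-dominated measure is $\gamma_n$-dominated.

\begin{lemma}[Chernoff bound for dominated measures]\label{lem:chernoff}
There is a sequence $\eta_n\to0$ with the following property for all large $n$. If $\nu$ is $\gamma_n$-dominated, $g_i\geq0$, and $\prod_ig_i(a_i)\geq1$ on $A\subset H_t$, then
\[
\nu(A)\leq(1+\eta_n)\Bigl(\prod_iE[g_i(\xi_i)]\Bigr)^{1-\beta_n}.
\]
\end{lemma}
\noindent\textbf{Proof.}
Write $\gamma=\gamma_n$ and $\beta=\beta_n$, and take $n$ so large that $\gamma/\beta\leq1/2$. Let $\phi_i=g_i^{1-\beta}$, and let $\phi_i^*$ be the decreasing rearrangement of $\phi_i(\xi_i)$ on $(0,1)$. We have $\nu(A)\leq\int\prod_i\phi_i(a_i)\,\mathrm{d}\nu$. Integrating over the level sets of the $\phi_i$ gives
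\[
\nu(A)\leq\prod_i\int_0^\infty\Pr(\phi_i(\xi_i)>y)^{1-\gamma}\,\mathrm{d}y=\prod_i\int_0^1\phi_i^*(u)(1-\gamma)u^{-\gamma}\,\mathrm{d}u.
\]
By H\"older's inequality, the $i$th factor is at most
\[
E[g_i(\xi_i)]^{1-\beta}(1-\gamma)(1-\gamma/\beta)^{-\beta}\leq E[g_i(\xi_i)]^{1-\beta}e^{\gamma^2/\beta}.
\]
Finally, $n\gamma^2/\beta=(\ln n)^4/\sqrt n\to0$. \qed

\begin{lemma}[many variables]\label{lem:many}
There is a sequence $\delta_n\to0$ such that, for every $\epsilon>0$, every $\gamma_n$-dominated measure with deviation at least $\epsilon$ satisfies $|\nu|\leq G(\epsilon)+\delta_n$.
\end{lemma}
\noindent\textbf{Proof.}
The largest possible mass is at most $1$ and is nonincreasing in $\epsilon$, while $G$ decreases continuously from $1$ to $0$. Hence it suffices to treat one fixed $\epsilon>0$. After shifting and scaling, we have $E[\xi_i]=0$, $\sum_i\Var\xi_i\leq1$ and $t=\epsilon$. All $o(1)$ terms below are uniform in $\nu$ and $(\xi_i)$.

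Put $\beta=\beta_n$, $\tau=n^{-1/8}$ and $I_k=[(k-\frac12)\tau,(k+\frac12)\tau)$. Define the integer $N_i$ by $\xi_i\in I_{N_i}$. Then $|N_i|\leq2|\xi_i|/\tau$, so $\sum_iE[N_i^2]\leq4\tau^{-2}$. Let $q_{ik}=\Pr(N_i=k)$, and let $P_{\mathbf{k}}=\prod_iq_{ik_i}$ for $\mathbf{k}\in\mathbb{Z}^n$. We first show that
\begin{equation}\label{eq:renyi}
\sum_{\mathbf{k}}P_{\mathbf{k}}^{1-\beta}=1+o(1).
\end{equation}
Concavity gives $q^{1-\beta}\leq(1-\beta)qz^{-\beta}+\beta z^{1-\beta}$ for $z>0$. We take $z=1$ for $k=0$ and $z=1/(nk^2)$ otherwise. For large $n$ and $k\neq0$,
\[
(nk^2)^\beta\leq n^\beta(1+\beta k^2)\leq1+C\beta k^2\ln n,
\]
where $C$ denotes an absolute constant which may change. Therefore
\[
\sum_kq_{ik}^{1-\beta}\leq1+C\beta\bigl(E[N_i^2]\ln n+1/n\bigr).
\]
Multiplying over $i$ proves \eqref{eq:renyi}, because $\beta\tau^{-2}\ln n\to0$.

Next, we define
\[
Y=\sum_iE[\xi_i\mid N_i],\qquad V=\sum_i\Var(\xi_i\mid N_i),\qquad v=E[V].
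\]
Then $E[Y]=0$ and $E[Y^2]+v\leq1$. The terms of $V$ are independent and lie in $[0,\tau^2]$, so $\Var V\leq\tau^2$. We regard $Y$ and $V$ as functions of $\mathbf{k}$. Fix $\delta\in(0,1)$, and call $\mathbf{k}$ good if $|Y|\leq1/\delta$ and $V\leq v+\delta$. The other $\mathbf{k}$ have total probability at most $\delta^2+\tau^2/\delta^2$.

A cell $\prod_iI_{k_i}$ with $P_{\mathbf{k}}=0$ has $\nu$-measure zero. To each other cell we apply Lemma \ref{lem:chernoff} with $g_i(a)=e^{\lambda(a-\epsilon/n)}\mathbf{1}_{I_{k_i}}(a)$. Taylor's formula about the conditional means gives
\[
\prod_iE[g_i(\xi_i)]\leq P_{\mathbf{k}}\exp\Bigl(-\lambda(\epsilon-Y)+\tfrac12\lambda^2e^{|\lambda|\tau}V\Bigr).
\]
For good $\mathbf{k}$ we choose $\lambda=(\epsilon-Y)/(v+\delta)$, which is bounded in terms of $\epsilon$ and $\delta$. The right side is then at most $(1+o(1))P_{\mathbf{k}}e^{-W^2/2}$, where $W=(\epsilon-Y)/\sqrt{v+\delta}$. For the other $\mathbf{k}$ we choose $\lambda=0$.

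For $P,z\in[0,1]$ we have $(Pz)^{1-\beta}\leq P(z+\beta)+(P^{1-\beta}-P)$. Summing over the cells and using \eqref{eq:renyi}, we get
\[
|\nu|\leq E[e^{-W^2/2}]+\delta^2+o(1).
\]
Since $E[W]^2/(1+\Var W)\geq\epsilon^2/(1+\delta)$, Lemma \ref{lem:G} bounds the expectation by $G(\epsilon/\sqrt{1+\delta})$. We let $n\to\infty$ and then $\delta\to0$. \qed

\begin{lemma}[three or more variables]\label{lem:few}
Let $n\geq3$, and let $\nu$ be $1/n$-dominated with deviation at least $\epsilon>0$. Then
\begin{equation}\label{eq:few}
|\nu|\leq\frac{n-1}{\sqrt{(n-2)(n+\epsilon^2)}}.
\end{equation}
Moreover, with $\kappa\eqdef\sqrt{0.95}$, there are absolute constants $c,\epsilon_1>0$ such that
\begin{equation}\label{eq:gap}
|\nu|\leq1-c\quad\text{if }\epsilon\geq\kappa,\qquad\qquad|\nu|\leq\tfrac12\quad\text{if }\epsilon\geq\epsilon_1.
\end{equation}
For large $n$, \eqref{eq:gap} also holds for $\gamma_n$-dominated measures.
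\end{lemma}
\noindent\textbf{Proof.}
The $i$th marginal of $\nu$ has a density $h_i$ with respect to the law of $\xi_i$. In expectations we write $h_i$ for $h_i(\xi_i)$. Put $h(u)=(1-1/n)u^{-1/n}$ on $(0,1)$. Domination, applied to the set $\{h_i>y\}$, gives
\[
E[(h_i-y)_+]\leq\max_{0\leq u\leq1}(u^{1-1/n}-yu)=\int_0^1(h-y)_+\,\mathrm{d}u\qquad(y\geq0).
\]
Hence, for $0<T\leq\infty$,
\[
E[\min(h_i,T)^2]\leq2\int_0^TE[(h_i-y)_+]\,\mathrm{d}y\leq\int_0^1\bigl(h^2-(h-T)_+^2\bigr)\,\mathrm{d}u\eqdef Q_T.
\]
We multiply $\nu$ by $\prod_i\min(1,T/h_i(a_i))$. The new measure has mass $p\geq|\nu|-n\int_0^1(h-T)_+\,\mathrm{d}u$ and marginal densities $\tilde h_i\leq\min(h_i,T)$. It lies on $H_t$, so
\[
p\epsilon s\leq p\Bigl(t-\sum_iE[\xi_i]\Bigr)=\sum_i\Cov(\tilde h_i,\xi_i)\leq s\sqrt{n(Q_T-p^2)}.
\]
It follows that
\begin{equation}\label{eq:T}
|\nu|\leq n\int_0^1(h-T)_+\,\mathrm{d}u+\sqrt{\frac{nQ_T}{n+\epsilon^2}}.
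\end{equation}
For $T=\infty$ we have $Q_T=(n-1)^2/(n(n-2))$, which gives \eqref{eq:few}.

For large $n$, both bounds in \eqref{eq:gap} follow from Lemma \ref{lem:many}, under either domination assumption. For each of the finitely many other $n$, \eqref{eq:few} gives the second bound. It also gives the first if $n\geq4$, since $(n-1)^2<(n-2)(n+0.95)$.

For $n=3$ we take $T=8$. Then $\int_0^1(h-8)_+\,\mathrm{d}u=1/432$ and $Q_8=4/3-1/27=35/27$. For $\epsilon\geq\kappa$, \eqref{eq:T} gives
\[
|\nu|\leq\frac1{144}+\sqrt{\frac{35}{35.55}}<0.9993,
\]
which completes the proof. \qed

\subsection{Multivariate Chebyshev's inequality for PDFs}
Throughout this subsection, $d\geq1$ is arbitrary. We first give a bound for every $n\geq3$.

\begin{theorem}[four summands]\label{thm:four}
Let $Z_1,\dots,Z_4$ be independent random vectors with finite second moments, such that each $Z_i+Z_j$ $(i<j)$ has a PDF bounded by $L$. Then the PDF $f$ of $S=\sum_iZ_i$ satisfies $\|f\|_{\infty,D_\epsilon}\leq L/\epsilon^2$ for all $\epsilon>0$. In particular,
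\[
B_n(\epsilon)\leq\frac{R_{\lfloor(n-1)/2\rfloor}}{\epsilon^2}\qquad(n\geq3).
\]
\end{theorem}
\noindent\textbf{Proof.}
We use the nonnegative function
\[
F(a,b)\eqdef(|a|-|b|)^2+8a_+b_+.
\]
For real $a_1,\dots,a_4$, put $P=\sum_i(a_i)_+$ and $N=\sum_i(a_i)_-$. Expanding the squares gives
\[
\sum_{i<j}F(a_i,a_j)=3(P-N)^2+4N(P-N)+4\sum_i(a_i)_-^2.
\]
This is at least $3(\sum_ia_i)^2$ when $\sum_ia_i\geq0$.

Let $\theta^T\Sigma\theta=1$ and $\zeta_i=\theta^T(Z_i-E[Z_i])$. Since $E|\zeta_i|=2E[(\zeta_i)_+]$, we have $E[F(\zeta_i,\zeta_j)]=\Var\zeta_i+\Var\zeta_j$. Let $A$ be a Borel subset of the half-space $\{\theta^T(x-\mu)>\epsilon\}$. Given $Z_i$ and $Z_j$, the probability of $S\in A$ is at most $L\,\mathrm{vol}(A)$. Therefore
\[
3\epsilon^2\Pr(S\in A)\leq\sum_{i<j}E[F(\zeta_i,\zeta_j);S\in A]\leq3L\,\mathrm{vol}(A).
\]
Countably many such half-spaces cover $D_\epsilon$ up to a null set, which proves the first claim.

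For the second, we split $X_1,\dots,X_n$ into four groups whose sizes differ by at most one (one group is empty if $n=3$). Any two groups contain at least $\lfloor(n-1)/2\rfloor$ summands, so Proposition \ref{prop:rogozin} below applies with all $K_i=M$. \qed

\begin{prop}[Rogozin's inequality]\label{prop:rogozin}
Among independent random vectors in $\mathbb{R}^d$ with PDFs bounded by $K_1,\dots,K_n$, the essential supremum of the PDF of the sum is largest for the uniform distributions on the centered balls of volumes $1/K_1,\dots,1/K_n$.
\end{prop}
This is due to Rogozin \cite{rogozin} for $d=1$. For general $d$, see \cite{JL} and Theorem 1.4 in \cite{MMX}.

\medskip
We now connect $f$ with the previous subsection. For $x,\theta\in\mathbb{R}^d$, put $\xi_i=\theta^T(X_i-E[X_i])$. Let $\nu$ be the image of the measure
\[
f_1(z_1)\cdots f_n(z_n)\,\mathrm{d}z_1\cdots\mathrm{d}z_{n-1},\qquad z_1+\dots+z_n=x,
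\]
under the map $a_i=\theta^T(z_i-E[X_i])$. Then $|\nu|=f(x)$, and $\nu$ lies on $H_t$ with $t=\theta^T(x-\mu)$. For $x\neq\mu$, the choice
\begin{equation}\label{eq:theta}
\theta=\Sigma^{-1}(x-\mu)/\epsilon(x)^2
\end{equation}
gives $t=1$ and $\sum_i\Var\xi_i=\epsilon(x)^{-2}$, so $\nu$ has deviation at least $\epsilon(x)$.

We write $\nu_{i,z}$ for the measure built from the summands $(X_j)_{j\neq i}$, the point $x-z$ and the same $\theta$. By Fubini's theorem,
\begin{equation}\label{eq:cond}
\nu\bigl(a_i\in A,\ (a_j)_{j\neq i}\in A'\bigr)=E[\nu_{i,X_i}(A');\ \xi_i\in A].
\end{equation}

\begin{lemma}[domination]\label{lem:dom}
For $n\geq3$ and all $x,\theta$, the measure $\nu/R_n$ is $1/n$-dominated by $(\xi_i)$.
\end{lemma}
\noindent\textbf{Proof.}
We may assume that $q_i=\Pr(\xi_i\in A_i)>0$ for all $i$. Conditioned on $\xi_i\in A_i$, the vector $X_i$ has a PDF bounded by $M/q_i$. Put $r_i=q_i^{1/d}$. By Proposition \ref{prop:rogozin},
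\[
\nu(A_1\times\dots\times A_n)\leq\Phi(r)\prod_iq_i,
\]
where $\Phi(r)$ is the PDF of $\sum_ir_iU_i$ at $0$.

We next equalize the $r_i$. This is a peakedness comparison in the sense of \cite{proschan,OT}, and we include the argument. Given $U_1-U_2=z$, the vector $U_1+U_2$ is uniform on a symmetric convex set. Hence the conditional PDF $g_z$ of $\frac{r_1+r_2}{2}(U_1+U_2)+\sum_{i\geq3}r_iU_i$ is even and log-concave, and
\[
\Phi(r)=E\Bigl[g_{U_1-U_2}\Bigl(\frac{r_1-r_2}{2}(U_1-U_2)\Bigr)\Bigr].
\]
So $\Phi$ does not decrease when two coordinates move towards each other with their sum fixed. Finitely many such moves make every $r_i$ equal to the mean $\bar r$. By the AM--GM inequality, $\Phi(r)\leq R_n\bar r^{-d}\leq R_n\prod_iq_i^{-1/n}$. \qed

\begin{theorem}[asymptotically sharp bound]\label{thm:profile}
There is a sequence $\delta_n\to0$, independent of $d,M,\epsilon$, such that
\[
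B_n(\epsilon)\leq R_n\bigl(G(\epsilon)+\delta_n\bigr)\qquad(n\geq3,\ \epsilon>0).
\]
For fixed $d,M$ and $\epsilon$, we have $\lim_{n\to\infty}B_n(\epsilon)/R_n=G(\epsilon)$.
\end{theorem}
\noindent\textbf{Proof.}
The upper bound follows from \eqref{eq:theta} and Lemmas \ref{lem:many} and \ref{lem:dom}. Taking $X_i=U_i$, the local limit theorem for densities gives $\liminf_nB_n(\epsilon)/R_n\geq e^{-\epsilon^2/2}$.

For the other lower bound, let $0<p<1$. Let $X_1$ be uniform on the union of the centered ball of volume $p/M$ and the ball of volume $(1-p)/M$ centered at $(L,0,\dots,0)$, with $L$ large. Let $X_i=U_i$ for $i\geq2$. The first coordinate of $S$ has mean $(1-p)L$ and variance $p(1-p)L^2+O(1)$, so
\[
\liminf_{L\to\infty}\epsilon(0)^2\geq(1-p)/p.
\]
The centered ball contributes $pE[u_{n-1}(p^{1/d}U)]$ to $f(0)$. Letting $p$ increase to $1/(1+\epsilon^2)$, we obtain
\begin{equation}\label{eq:lower}
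B_n(\epsilon)\geq\frac{E[u_{n-1}((1+\epsilon^2)^{-1/d}U)]}{1+\epsilon^2}\geq\frac{E[u_{n-1}(U)]}{1+\epsilon^2}=\frac{R_n}{1+\epsilon^2}.
\end{equation}
The two lower bounds together give the limit. \qed

\begin{theorem}[Chebyshev's inequality for PDFs]\label{thm:main}
There are absolute constants $n_0,d_0,\epsilon_0$ with the following property. Let $n\geq3$ and $\epsilon>0$, and assume at least one of
\[
n=3,\qquad n\geq n_0,\qquad d\geq d_0,\qquad\epsilon\geq\epsilon_0.
\]
Then $B_n(\epsilon)\leq R_{n-1}/\epsilon^2$.

For every $n\geq3$ and every $d$ we have $\lim_{\epsilon\to\infty}\epsilon^2B_n(\epsilon)=R_{n-1}$, so the constant cannot be reduced. For $n=2$, the inequality fails for every $\epsilon>\sqrt2$.
\end{theorem}
\noindent\textbf{Proof.}
The case $n=3$ is contained in Theorem \ref{thm:four}, because $R_1=R_2$. Let $n\geq4$.

We begin with large $\epsilon$. Fix $x\neq\mu$, choose $\theta$ by \eqref{eq:theta}, and put $v=\sum_iE[\xi_i^2]=\epsilon(x)^{-2}$. In Steps 1--3 we show that $|\nu|\leq R_{n-1}v$ for small $v$, where ``small'' means below an absolute constant. Put $\ell=0.99$ and
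\[
q_i=\Pr(\xi_i>\ell),\qquad b_i=E[\xi_i;\xi_i>\ell],\qquad w_i=E[\xi_i^2;\xi_i\leq\ell].
\]
Let $q,b,w$ be their sums over $i$, and let $b_*=\max_ib_i$. Since $E[\xi_i;\xi_i\leq\ell]=-b_i$, we have $b_i^2\leq w_i$. We also have $0<w\leq v$, $q\leq2v$ and $q\leq b/\ell$.

\smallskip
\emph{Step 1: no large coordinate.} We claim that, for small $v$,
\begin{equation}\label{eq:step1}
\nu(a_i\leq\ell\text{ for all }i)\leq0.01\,R_{n-1}w.
\end{equation}
Define $\lambda>0$ by $e^{\lambda\ell}=1/w$, and put $g_i(a)=e^{\lambda(a-1/n)}\mathbf{1}_{\{a\leq\ell\}}$. The function $(e^y-1-y)/y^2$ is increasing, so $e^{\lambda a}\leq1+\lambda a+2a^2/w$ for $a\leq\ell$. Hence
\[
\prod_iE[g_i(\xi_i)]\leq e^{-\lambda}\prod_i(1+2w_i/w)\leq e^2w^{1/\ell}.
\]
By Lemmas \ref{lem:chernoff} and \ref{lem:dom}, there is an absolute constant $n_1$ such that, for $n\geq n_1$, the left side of \eqref{eq:step1} is at most $15R_nw^{1.005}$. This proves \eqref{eq:step1} for these $n$.

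Let $n<n_1$. If $\sum_ia_i=1$ and all $a_i\leq\ell$, then at least two coordinates lie in $J=[1/(100n),\ell]$. We have $\Pr(\xi_i\in J)\leq10^4n^2w$. By \eqref{eq:cond} and Lemma \ref{lem:dom} for $n-1$ summands,
\[
\nu(a_i\in J,\ a_j\in J)\leq R_{n-1}\Pr(\xi_i\in J)\Pr(\xi_j\in J)^{1/2}\qquad(i\neq j).
\]
So the left side of \eqref{eq:step1} is at most $n_1^2R_{n-1}(10^4n_1^2w)^{3/2}$, which again suffices.

\smallskip
\emph{Step 2: a given large coordinate.} Define $s>0$ and $y_0\geq0$ by
\[
s^2=1.001w-b_*^2,\qquad y_0=(\kappa s+b_*-b)_+.
\]
We claim that, for small $v$, whenever $a=\theta^T(z-E[X_i])>\ell$,
\begin{equation}\label{eq:step2}
|\nu_{i,z}|\leq R_{n-1}(a^2+2y_0).
\end{equation}
Put $y=1-a$ and $\nu'=\nu_{i,z}/R_{n-1}$. If $y\leq y_0$, then $a^2+2y_0\geq1\geq|\nu'|$, and we are done.

Assume $y>y_0$. The measure $\nu'$ lies on $H_y$ and is $\gamma$-dominated by $(\xi_j)_{j\neq i}$, with $\gamma=1/(n-1)$. Its part where some coordinate exceeds $\ell$ has mass at most
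\[
\sum_{j\neq i}q_j^{1-\gamma}\leq(n-1)^\gamma q^{1-\gamma}\leq2\sqrt q.
\]
The remaining part is $\gamma$-dominated by the variables $\xi_j$ conditioned on $\xi_j\leq\ell$. The sum of these variables has mean
\[
-\sum_{j\neq i}\frac{b_j}{1-q_j}\leq b_*-b\leq0,
\]
and, for small $v$, variance at most
\[
\sum_{j\neq i}\frac{w_j-b_j^2}{1-q_j}\leq\frac{w-b_*^2}{1-q}\leq s^2.
\]
Since $y>y_0$, the remaining part has deviation at least $\max(y/s,\kappa)$.

We now apply \eqref{eq:gap}. If $y\geq\epsilon_1s$, then for small $v$
\begin{equation}\label{eq:far}
|\nu'|\leq\tfrac12+2\sqrt q\leq\ell^2\leq a^2.
\end{equation}
Otherwise $y<\epsilon_1s\leq2\epsilon_1\sqrt v$, and for small $v$
\begin{equation}\label{eq:near}
|\nu'|\leq1-c+2\sqrt q\leq1-4\epsilon_1\sqrt v\leq a^2.
\end{equation}
This proves \eqref{eq:step2}.

\smallskip
\emph{Step 3: summation.} By \eqref{eq:cond}, \eqref{eq:step1} and \eqref{eq:step2},
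\[
|\nu|\leq R_{n-1}\bigl(0.01w+(v-w)+2qy_0\bigr).
\]
Maximizing over $b$ and then using the Cauchy--Schwarz inequality, we get
\[
2qy_0\leq\frac{2b(\kappa s+b_*-b)_+}{\ell}\leq\frac{(\kappa s+b_*)^2}{2\ell}\leq\frac{(1+\kappa^2)(s^2+b_*^2)}{2\ell}=\frac{1.95\cdot1.001}{1.98}\,w<0.99w.
\]
Thus $f(x)=|\nu|\leq R_{n-1}/\epsilon(x)^2$ whenever $\epsilon(x)\geq\epsilon_0$, for an absolute constant $\epsilon_0$.

\smallskip
\emph{Step 4: the range $\epsilon<\epsilon_0$.} By Theorem \ref{thm:profile},
\[
\epsilon^2B_n(\epsilon)\leq R_n\Bigl(\max\Bigl(\frac2e,\frac{\epsilon_0^2}{1+\epsilon_0^2}\Bigr)+\epsilon_0^2\delta_n\Bigr).
\]
This is at most $R_n\leq R_{n-1}$ once $n\geq n_0$, for an absolute constant $n_0$.

Let $4\leq n<n_0$, and let $r$ be the radius of the ball carrying $U$. The covariance matrix of $U_1+\dots+U_{n-1}$ is $(n-1)r^2/(d+2)$ times the identity. For this sum, every point $z$ with $|z|\geq r/2$ has squared Mahalanobis distance at least $d/(4n)$. Lemma \ref{lem:dom} and \eqref{eq:few}, applied to $n-1$ summands, give
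\[
\frac{R_n}{R_{n-1}}=\frac{E[u_{n-1}(U)]}{R_{n-1}}\leq2^{-d}+(n-2)\sqrt{\frac{4n}{(n-3)d}}.
\]
We choose $d_0$ so that this is at most $\epsilon_0^{-2}$ for all $d\geq d_0$ and $4\leq n<n_0$. Then $B_n(\epsilon)\leq R_n\leq R_{n-1}/\epsilon^2$.

\smallskip
\emph{Step 5: sharpness.} The first inequality in \eqref{eq:lower} and the continuity of $u_{n-1}$ give $\liminf_{\epsilon\to\infty}\epsilon^2B_n(\epsilon)\geq R_{n-1}$ for every $n\geq3$.

For $n=2$, we take two independent copies of the vector $X_1$ used for \eqref{eq:lower}. Then $f(0)\geq pM$ and $\liminf_{L\to\infty}\epsilon(0)^2\geq2(1-p)/p$. Hence $B_2(\epsilon)\geq2M/(2+\epsilon^2)$, which exceeds $R_1/\epsilon^2$ for $\epsilon>\sqrt2$. \qed

\subsection{Application to discrete probability distributions}
Fix $0<M<1$. In this subsection, $X_1,\dots,X_n$ are independent discrete real random variables with finite variances and $\Pr(X_i=x)\leq M$ for all $x$. Their sum $S$ has mean $\mu$ and variance $\sigma^2$. Let $R_n^*$ be the supremum of $\Pr(S=x)$ over all such summands and all $x$; it is nonincreasing in $n$. Let $B_n^*(\epsilon)$ be the same supremum restricted to $|x-\mu|\geq\epsilon\sigma$.

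Let $U^M$ have mass $M$ at each of $0,\dots,\lfloor1/M\rfloor-1$, and the remaining mass at $\lfloor1/M\rfloor$. Its variance $V(M)$ is positive and continuous in $M$.

\begin{prop}[largest atom of a sum]\label{prop:JK}
For fixed $M$ and $n\to\infty$, we have $R_n^*\sim(2\pi nV(M))^{-1/2}$.
\end{prop}
The upper bound is Corollary 2 in \cite{JK}. The lower bound is the local limit theorem for independent copies of $U^M$.

\begin{theorem}[discrete Chebyshev's inequality for atoms]\label{thm:discrete}
For fixed $0<M<1$ and $\epsilon>0$, we have $\lim_{n\to\infty}B_n^*(\epsilon)/R_n^*=G(\epsilon)$. Moreover, there is $n_0(M)$ such that, for all $n\geq n_0(M)$ and $x\neq\mu$,
\begin{equation}\label{eq:discrete}
\Pr(S=x)\leq R_{n-1}^*\frac{\sigma^2}{(x-\mu)^2}.
\end{equation}
The constant $R_{n-1}^*$ cannot be reduced.
\end{theorem}
\noindent\textbf{Proof.}
We define $\nu$ and $\nu_{i,z}$ as before, with sums in place of integrals. We claim that there are $K_n\to1$, depending only on $M$ and $n$, such that $\nu/(K_nR_n^*)$ is $\gamma_n$-dominated for large $n$.

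Let $q_i=\Pr(\xi_i\in A_i)>0$ and $P=\prod_iq_i$. Then $\nu(\prod_iA_i)=PQ$, where $Q$ is the probability of $S=x$ given that $\xi_i\in A_i$ for all $i$. If $P\leq e^{-n/\ln n}$, then $R_n^*P^{-\gamma_n}\geq nR_n^*\geq1\geq Q$ for large $n$. Otherwise at most $n/\sqrt{\ln n}$ indices have $q_i<e^{-1/\sqrt{\ln n}}$. For any fixed $M'\in(M,1)$ and large $n$, the other conditioned summands have atoms at most $M'$. Dropping summands cannot decrease the largest atom, so Proposition \ref{prop:JK} gives $Q\leq(1+o(1))(2\pi nV(M'))^{-1/2}$. Letting $M'\to M$ proves the claim.

Lemma \ref{lem:many} now gives $B_n^*(\epsilon)\leq K_nR_n^*(G(\epsilon)+\delta_n)$. To prove \eqref{eq:discrete}, we repeat the proof of Theorem \ref{thm:main} for large $n$, with $R^*$ in place of $R$ and the following changes.
\begin{itemize}
\item In Step 1, the bound $15R_n^*w^{1.005}$ is multiplied by $K_n\leq2$.
\item In Step 2, the case $y\leq y_0$ is unchanged, since $|\nu_{i,z}|\leq R_{n-1}^*$ by definition. For $y>y_0$ we use $\gamma=\gamma_{n-1}$, which satisfies $\gamma\leq1/2$ and $(n-1)^\gamma\leq2$. The first bounds in \eqref{eq:far} and \eqref{eq:near} are multiplied by $K_{n-1}$. For large $n$ we have $K_{n-1}/2\leq3/4$ and $K_{n-1}(1-c)\leq1-c/2$, so both conclusions hold for small $v$.
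\item Step 3 is unchanged. In the first bound of Step 4, the bracket tends to a limit below $1$, which absorbs the factor $K_n$.
\end{itemize}

It remains to prove the lower bounds. Independent copies of $U^M$ and the local limit theorem give $\liminf_nB_n^*(\epsilon)/R_n^*\geq e^{-\epsilon^2/2}$.

Next, let $\chi\in\{0,1\}$ be independent of all other variables, with $\Pr(\chi=0)=p$. We take summands and a point $x$ which nearly attain $R_n^*$, and add $L\chi$ to $X_1$. The new summand still has atoms at most $M$, and the sum keeps at least the fraction $p$ of its mass at $x$. As $L\to\infty$, we have $(x-\mu)^2/\sigma^2\to(1-p)/p$. Hence $B_n^*(\epsilon)\geq R_n^*/(1+\epsilon^2)$, and the limit follows.

Finally, for $p\leq M$ we take $X_1=\chi(U^M+L)$, and let the other summands nearly attain $R_{n-1}^*$. The same argument gives $B_n^*(\epsilon)\geq R_{n-1}^*/(1+\epsilon^2)$ for large $\epsilon$, so the constant in \eqref{eq:discrete} is optimal. \qed

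\section{Conclusion}
For sums of at least three independent random vectors with bounded PDFs and finite second moments, the tail supremum of the PDF satisfies a Chebyshev's inequality. We have found its optimal constant for all but finitely many pairs $(n,d)$, and the exact worst case at each distance as $n\to\infty$ in fixed dimension. For large $n$, we have obtained the corresponding results for discrete distributions.

We have not proved \eqref{eq:main} when $4\leq n<n_0$, $d<d_0$ and $\epsilon<\epsilon_0$ hold together; there Theorem \ref{thm:four} gives a larger constant. The thresholds produced by our proof are large, and we have not computed them. It remains open whether they can be removed.

\end{document}
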